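# PID Control with Gain Mapping Is Competitively Optimal among Deterministic Causal Controllers When the Inertia Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gain mapping of Zhu, Yu and Liu writes a PID controller as a nominal PD controller plus a compensator with one time constant $T$. We ask what is lost by tuning only $T$. The comparison is with all deterministic causal controllers, including nonlinear and adaptive ones, and the benchmark is the best input in hindsight. Error is the integrated residual of the nominal error equation, and effort is the input added to the nominal control.

Nothing is lost for single-input second-order plants whose Lipschitz uncertainty may have memory and whose unknown inertia may be arbitrarily small. First, any pair of homogeneous bounds on peak error and peak effort that a causal controller guarantees is also guaranteed by PID for a single value of $T$. Second, for quadratic cost and inertia varying by at most a given factor, we find the optimal competitive ratio and show that PID is the only well-posed causal controller attaining it.

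We also treat rigid revolute robot arms with bounded data and a small effort weight $T^2$. There PID costs at most $2+O(T)$ times the hindsight optimum, and no well-posed causal controller guarantees a factor below $2-O(T)$, even with the exact model.

## I. INTRODUCTION

PID control is the usual choice for uncertain second-order plants. Zhu, Yu and Liu [1] express its three gains through a nominal PD design and a time constant $T$, and obtain an $O(T)$ ultimate error for linear uncertainty. Related parametrizations appear in [2], [3]. The reduction to one parameter raises two questions. One is whether other gains, a better disturbance estimator or a nonlinear law would give a better trade-off between error and effort. The other is whether some performance criterion singles out the PID structure.

Stability is now well understood. Sufficient gain regions for nonlinear plants are given in [4], and the exact region for a scalar class with no upper bound on the input gain is found in [5]. Global regulation by scalar gains can fail for manipulators [6]. Less is known about optimality. The work [7] optimizes within the PID class. Inverse $H_\infty$ optimality [8] uses a cost whose weights are built from the gains.

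Competitive control compares a controller with the best input in hindsight. Optimal quadratic ratios are known for linear plants with a known model [9], [10], and the LQR law is optimal for a known scalar system [10, Theorem 3]. Competitive bounds for structured linear dynamics and for known nonlinear dynamics are given in [11], [12]. These controllers use the model, and the results do not cover peak values.

This paper answers both questions for unknown nonlinear plants, in the competitive sense.

- Theorem 1 determines all homogeneous peak guarantees that causal controllers can offer when the inertia is unknown. The gain mapping provides every one of them. It is thus an essentially complete class, to borrow Wald's term [13].
- Theorem 2 shows that, for quadratic cost and bounded variation ratio of the inertia, the optimal controller is unique and is given by the gain mapping with an explicit $T$.
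- Both theorems are exact for uncertainty that may have memory. Corollary 1 and Theorem 3 give asymptotically matching bounds, for small effort weight, on memoryless plants and on robot arms with bounded data.

The upper bound in Theorem 2 is a conic-sector argument in the style of [14]. Its simplest value, 2, corresponds to the known coprime-factor margin $1/\sqrt2$ of an integrator [15]; see also [16] for lossless linear systems. The main new ingredients are the converse arguments for completeness and uniqueness.

Throughout, controllers are deterministic, and measurements are exact and undelayed. We write $\|x\|_\tau=\operatorname{ess\,sup}_{[0,\tau]}|x|$, $\|h\|_{L^1}=\int_0^\infty|h|$, and $*$ for convolution. Relations between measurable signals hold almost everywhere.

## II. PROBLEM FORMULATION

Consider the plant
$$\ddot q=f(t,q,\dot q,u),\qquad q,u\in\mathbb R. \tag{1}$$
The unknown function $f$ includes the disturbances and may also depend on the past of $q$. Fix an initial state, a reference $q_d$ with locally bounded $\ddot q_d$, and nominal gains $k_p,k_d>0$. With $\tilde q=q_d-q$, define the nominal control $u_0$, the *effort* $v$ and the *error* $\sigma$ by
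$$u_0=\ddot q_d+k_d\dot{\tilde q}+k_p\tilde q,\qquad v=u-u_0,\qquad \sigma(t)=\int_0^t(\ddot{\tilde q}+k_d\dot{\tilde q}+k_p\tilde q). \tag{2}$$
Thus $\dot\sigma=u_0-\ddot q$.

Let $\tilde q_n$ solve $\ddot{\tilde q}_n+k_d\dot{\tilde q}_n+k_p\tilde q_n=0$ from the given initial error. Let $h$ be the impulse response of $s/(s^2+k_ds+k_p)$. Then
$$\tilde q-\tilde q_n=h*\sigma,\qquad \dot{\tilde q}-\dot{\tilde q}_n=\sigma+\dot h*\sigma. \tag{3}$$
So $\sigma$ and $q$ determine each other causally, and $\sigma\equiv0$ means that the nominal response is recovered exactly.

The law $v=\sigma/T$, denoted $\mathrm{PID}_T$, is PID control with feedforward $\ddot q_d$ and the gain mapping of [1]:
$$K_P=k_p+\frac{k_d}{T},\qquad K_I=\frac{k_p}{T},\qquad K_D=k_d+\frac1T. \tag{4}$$
Its integrator is initialized so that $v(0)=0$.

A *trajectory* on $[0,\tau]$ is a pair $(\sigma,v)$ arising from a solution of (1) with bounded measurable $u$ and $\ddot q$. Comparison trajectories are written $(\sigma^*,v^*)$. They may be chosen with full knowledge of the plant and of all future disturbances.

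A *causal controller* is a map $\mathcal C$ from locally Lipschitz signals $\sigma$ with $\sigma(0)=0$ to locally bounded measurable signals, such that $\mathcal C\sigma$ on $[0,\tau]$ depends only on $\sigma$ on $[0,\tau]$. It may use the whole reference, acceleration measurements and unlimited memory. A trajectory with $v=\mathcal C\sigma$ is called *closed-loop*. The controller is *well posed* on a plant if closed-loop trajectories exist and each extends to $[0,\infty)$.

A pair $(E,U)$ is *attainable* on $[0,\tau]$ if some trajectory has $\|\sigma^*\|_\tau\le E$ and $\|v^*\|_\tau\le U$. Let $G_1,G_2:(0,\infty)^2\to[0,\infty)$ be positively homogeneous of degree one. We call $(G_1,G_2)$ a *guarantee* of $\mathcal C$ on a class of plants if, for some constant $A$,
$$\|\sigma\|_\tau\le G_1(E,U)+A,\qquad \|v\|_\tau\le G_2(E,U)+A \tag{5}$$
for every plant in the class, every $\tau$, every attainable $(E,U)$ and every closed-loop trajectory.

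For $\rho>0$, define the quadratic cost
$$J_\tau(\sigma,v)=\int_0^\tau(|\sigma|^2+\rho|v|^2).$$
For zero initial error, the first term equals the integral of $\dot{\tilde q}^2+(k_d^2-2k_p)\tilde q^2+k_p^2(\int_0^t\tilde q)^2$ plus a terminal term. This is the usual state cost of LQ control with integral action. We say that $\mathcal C$ has *ratio* $\gamma$ on a class if, for some $A$,
$$J_\tau(\sigma,v)\le\gamma J_\tau(\sigma^*,v^*)+A \tag{6}$$
for all plants in the class, horizons, closed-loop trajectories and comparison trajectories. Ratios for other costs are defined in the same way.

We study two problems.

**P1:** Determine all guarantees that causal controllers can offer.

**P2:** Determine the least ratio in (6) and all controllers that attain it.

## III. OPTIMALITY OF THE GAIN MAPPING: COMPLETENESS, UNIQUENESS AND APPLICATIONS

### A. The uncertainty classes

We consider plants for which any two trajectories on $[0,\tau]$ satisfy
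$$m(t)\dot\Delta=\eta-(v-v^*),\qquad \Delta=\sigma-\sigma^*. \tag{7}$$
Here $m>0$ and $\eta$ are measurable and may depend on the two trajectories. One may read $m$ as the incremental inertia and $\eta$ as the difference of the uncertain forces. For $\ell\ge0$ and $\kappa\ge1$, define two classes:

- $\mathcal P_\infty(\ell)$: equation (7) holds with $|\eta(t)|\le\ell\|\Delta\|_t$.
- $\mathcal P_2(\ell,\kappa)$: equation (7) holds with $\sup m\le\kappa\inf m$ and $\int_0^\tau\eta^2/m\le\ell^2\int_0^\tau\Delta^2/m$.

Neither class restricts the size or the rate of additive disturbances. Both cover standard nonaffine plants, as the next lemma shows.

**Assumption 1:** The function $f$ is memoryless, measurable in $t$ and $C^1$ in $(q,\dot q,u)$, with
$$f_u\ge1,\qquad |f_q|\le L_1f_u,\qquad |f_{\dot q}|\le L_2f_u.$$
Any known positive lower bound on $f_u$ can be normalized to 1 by scaling $u$.

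**Lemma 1:** Under Assumption 1, the plant belongs to $\mathcal P_\infty(\ell_0)$, where
$$\ell_0=(L_1+k_p)\|h\|_{L^1}+(L_2+k_d)(1+\|\dot h\|_{L^1}). \tag{8}$$
If also $\sup f_u\le\kappa\inf f_u$, it belongs to $\mathcal P_2(\sqrt\kappa\,\ell_0,\kappa)$.

**Proof:** Put $\xi=q^*-q$. By (3), $\xi=h*\Delta$ and $\dot\xi=\Delta+\dot h*\Delta$. Let $1/m(t)\ge1$ be the mean of $f_u$ on the segment joining the two values of $(q,\dot q,u)$. Then
$$m(\ddot q-\ddot q^*)=u-u^*+R,\qquad |R|\le L_1|\xi|+L_2|\dot\xi|.$$
Since $u_0-u_0^*=k_d\dot\xi+k_p\xi$, equation (7) holds with $\eta=(m-1)(k_d\dot\xi+k_p\xi)-R$. Hence
$$|\eta|\le(L_1+k_p)|h*\Delta|+(L_2+k_d)|\Delta+\dot h*\Delta|. \tag{9}$$
Young's inequality gives the gain $\ell_0$ in both $L^\infty$ and $L^2$. Inserting the weight $1/m$ costs at most a factor $\kappa$ in the squared norms. ∎

The lower bounds need only the linear *test plants*
$$m(t)\dot\sigma=a(t)\sigma-v+w(t),\qquad |a(t)|\le\ell, \tag{10}$$
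with $m$ piecewise constant and $a,w$ locally bounded and measurable. They belong to $\mathcal P_\infty(\ell)$, and to $\mathcal P_2(\ell,\kappa)$ when $\sup m\le\kappa\inf m$. For $a=0$, equation (10) is the mass–spring–damper
$$m\ddot q=(1-m)(k_d\dot q+k_pq)+u+w_1(t), \tag{11}$$
where $w_1$ collects the exogenous terms.

### B. Peak error and peak effort

For $T>0$ with $\ell T<1$, let
$$\Phi_T(E,U)=E+\frac{E+TU}{1-\ell T}. \tag{12}$$
The following theorem solves P1.

**Theorem 1:** Let $\ell\ge0$.

1) If $\ell T<1$, then $(\Phi_T,\Phi_T/T)$ is a guarantee of $\mathrm{PID}_T$ on $\mathcal P_\infty(\ell)$, with $A=0$.

2) Suppose a causal controller has the guarantee $(G_1,G_2)$ on $\mathcal P_\infty(\ell)$, or just on the test plants with constant $m\in(0,1]$. Then there is a single $T>0$ with $\ell T<1$ such that
$$G_1(E,U)\ge\Phi_T(E,U),\qquad G_2(E,U)\ge\Phi_T(E,U)/T\qquad\text{for all }E,U>0. \tag{13}$$

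3) The guarantees on $\mathcal P_\infty(\ell)$ that no causal controller can improve are exactly the pairs $(\Phi_T,\Phi_T/T)$ with $\ell T\le2-\sqrt2$.

**Proof:** 1) Substituting $v=\sigma/T$ in (7) gives
$$Tm\dot\Delta=-\Delta+T\eta-\sigma^*+Tv^*. \tag{14}$$
Let $S=\|\Delta\|_\tau$. Then $|\Delta|$ decreases whenever it exceeds $\ell TS+E+TU$. Since $\Delta(0)=0$, we get $S\le\ell TS+E+TU$. Therefore $\|\sigma\|_\tau\le E+S\le\Phi_T(E,U)$, and the bound on $v$ follows.

2) We read $T$ from the response of the controller to one accelerating signal. We then choose the inertia so that the first part of this signal is slow for the plant and the remainder is effectively a jump.

*Step 1: the test signal.* Let
$$\bar\sigma(t)=-\ln(1-t),\qquad 0\le t<1.$$
It satisfies $\dot{\bar\sigma}=e^{\bar\sigma}$ and reaches the level $x$ at $t_x=1-e^{-x}$. By causality, $\bar v=\mathcal C\bar\sigma$ is defined on $[0,1)$. Put
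$$p(x)=\|\bar v\|_{t_x},\qquad k=\limsup_{x\to\infty}\frac{p(x)}{x}.$$
The function $p$ is finite and nondecreasing, and $|\bar v(t)|\le p(\bar\sigma(t))$ almost everywhere.

Given $x$, a constant $m$ and a function $a$, choose $w=m\dot{\bar\sigma}-a\bar\sigma+\bar v$ on $[0,t_x]$. Then $(\bar\sigma,\bar v)$ is a closed-loop trajectory of (10) on $[0,t_x]$, with peaks $x$ and $p(x)$. For every Lipschitz $\Delta$ with $\Delta(0)=0$, the pair
$$\sigma^*=\bar\sigma-\Delta,\qquad v^*=\bar v-a\Delta+m\dot\Delta \tag{15}$$
is a trajectory of the same plant.

*Step 2: $k$ is finite.* Take $m=1$, $a=0$ and $\Delta=-\int_0^t\bar v$, so that $v^*=0$. Then $(B,B)$ is attainable for $B=x+\int_0^xp(y)e^{-y}dy$. With $\Gamma=G_2(1,1)$, inequality (5) gives
$$p(x)\le\Gamma x+A+\Gamma\int_0^xp(y)e^{-y}dy.$$
Gronwall's inequality yields $p(x)\le e^\Gamma(\Gamma x+A)$.

*Step 3: a comparison trajectory.* Fix $E,U>0$ and a number $K$ with $K\ge k$ and $K>\ell$. For large $x$, set
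$$\alpha=\frac{x}{\Phi_{1/K}(E,U)},\qquad z=x-2\alpha E=\alpha\,\frac{\ell E+U}{K-\ell},\qquad m=\sqrt x\,e^{-z}.$$
Both $\alpha$ and $z$ are fixed positive multiples of $x$, so $m\le1$ for large $x$. The number $\theta=1+\alpha E/z$ does not depend on $x$, and
$$(K-\ell\theta)z=\alpha U. \tag{16}$$

On $(0,t_z]$, let $\chi$ be $\bar v/(K\bar\sigma)$ clipped to $[-1,1]$. Since $K\ge k$,
$$|\bar v-K\chi\bar\sigma|\le\sup_{y\le x}\,(p(y)-Ky)^+=o(x).$$
Choose $a=\ell\chi$ and $\Delta=\theta\bar\sigma$ on this interval. Then $|\sigma^*|=\alpha E\bar\sigma/z\le\alpha E$. Also $|m\dot\Delta|\le m\theta e^z=\theta\sqrt x$. By (15) and (16),
$$|v^*|\le(K-\ell\theta)\bar\sigma+o(x)\le\alpha U+o(x).$$

On $(t_z,t_x]$, choose $a=0$ and $\dot\Delta=-\bar v/m$, so that $v^*=0$. This interval is shorter than $e^{-z}$. Hence $\Delta$ differs from $\Delta(t_z)=z+\alpha E$ by at most
$$p(x)e^{-z}/m=p(x)/\sqrt x=o(x).$$
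Meanwhile $\bar\sigma$ stays in $[z,z+2\alpha E]$, so $|\sigma^*|\le\alpha E+o(x)$.

Thus $(1+o(1))\alpha\,(E,U)$ is attainable on $[0,t_x]$. By (5) and homogeneity,
$$x\le(1+o(1))\alpha G_1(E,U)+A,\qquad p(x)\le(1+o(1))\alpha G_2(E,U)+A.$$
Dividing by $\alpha$ and taking upper limits gives
$$G_1(E,U)\ge\Phi_{1/K}(E,U),\qquad G_2(E,U)\ge k\,\Phi_{1/K}(E,U). \tag{17}$$

*Step 4: the choice of $T$.* If $k\le\ell$, then (17) holds for every $K>\ell$. This is impossible, because $\Phi_{1/K}(1,1)=1+(K+1)/(K-\ell)$ is unbounded as $K\downarrow\ell$. So $k>\ell$. Taking $K=k$ in (17) proves (13) with $T=1/k$, which does not depend on $(E,U)$.

3) By 1) and 2), it suffices to compare the pairs $(\Phi_T,\Phi_T/T)$ with one another. Both functions are linear in $(E,U)$. The function $\Phi_T$ increases strictly with $T$, and the coefficient of $U$ in $\Phi_T/T$ is nondecreasing. The remaining coefficient is $(2-\ell T)/(T(1-\ell T))$. It decreases strictly while $\ell T\le2-\sqrt2$ and increases afterwards. ∎

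**Remark 1:** Statement 2) fails if the inertia is known. Take $m=1$ and $a=0$. The controller can then compute $\Omega(t)=\sigma(t)+\int_0^tv=\int_0^tw$, extended by zero to $t<0$. Attainability of $(E,U)$ implies $|\Omega(t)-\Omega(t')|\le2E+U|t-t'|$. The moving-average estimator $v(t)=(\Omega(t)-\Omega(t-T))/T$ gives
$$|\sigma(t)|=\Big|\frac1T\int_{t-T}^t(\Omega(t)-\Omega(t'))\,dt'\Big|\le2E+\frac{TU}{2},\qquad |v|\le\frac{2E}{T}+U.$$
This guarantee satisfies (13) for no time constant. So the first-order estimator inside PID owes its optimality to the unknown inertia.

**Remark 2:** Statement 2) also holds with $m\in[1,\infty)$ in place of $(0,1]$. The input gain $1/m$ then lies in the range allowed in [1]. To see this, use the signals $\bar\sigma(t/j)$, $j\in\mathbb N$, and multiply each inertia in the proof by $j$. Step 2 bounds the resulting functions $p_j$ uniformly in $j$. Along a subsequence they converge at every integer to a function $p$, which defines $k$. For each integer $x$, apply Step 3 with an index $j\ge e^x$ such that $|p_j-p|\le1$ at $1,\dots,x$. Rounding levels up to integers affects only the $o(x)$ terms.

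### C. Quadratic cost

The following theorem solves P2.

**Theorem 2:** Let $\ell\ge0$, $\kappa\ge1$ and $\rho>0$, and put
$$\frac1T=\ell+\sqrt{\ell^2+\frac1\rho},\qquad \gamma=1+\frac{\kappa}{1-2\ell T}. \tag{18}$$

1) $\mathrm{PID}_T$ has ratio $\gamma$ on $\mathcal P_2(\ell,\kappa)$, with $A=0$.

2) Let a causal controller $\mathcal C$ be well posed and have ratio $\gamma'$ on the test plants with $a=\ell$, $m\le1$ and $\sup m\le\kappa\inf m$. Then $\gamma'\ge\gamma$.

3) If $\gamma'=\gamma$ in 2), then $\mathcal C\sigma=\sigma/T$ for every signal $\sigma$. That is, $\mathcal C$ is the PID controller (4).

**Proof:** Put $y=Tv$, $\lambda=\ell T$ and $r=1/(1-2\lambda)$. By (18),
$$\rho=rT^2,\qquad \lambda=\frac{r-1}{2r},\qquad \gamma=1+\kappa r.$$
The integrand of $J_\tau$ is $\sigma^2+ry^2$.

1) Here $y=\sigma$. Let $\delta=y-y^*$, $Y=\Delta+r\delta$ and $Z=\Delta-\delta$. By (7) and the Cauchy–Schwarz inequality,
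$$0\le\frac T2\Delta(\tau)^2=\int_0^\tau\frac{\Delta(T\eta-\delta)}{m}\le\int_0^\tau\frac{\Delta(\lambda\Delta-\delta)}{m}=\int_0^\tau\frac{r^2Z^2-Y^2}{2r(1+r)m}.$$
Hence $\int_0^\tau Y^2\le\kappa r^2\int_0^\tau Z^2$.

Using $(1+r)(\Delta^2+r\delta^2)=Y^2+rZ^2$ and minimizing over $\sigma$, we find
$$
\begin{aligned}
\gamma(\sigma^{*2}+ry^{*2})-(1+r)\sigma^2
&=\kappa r(1+r)\sigma^2-2\gamma\sigma Y+\gamma\frac{Y^2+rZ^2}{1+r}\\
&\ge\frac{\gamma}{1+r}\Big(rZ^2-\frac{Y^2}{\kappa r}\Big).
\end{aligned}
$$
The last expression has nonnegative integral, which proves 1).

2) and 3). We follow an arbitrary history by a large pulse, at which the inertia increases by the factor $\kappa$.

*Step 1: the plant.* Fix any signal $\bar\sigma$, let $\bar y=T\mathcal C\bar\sigma$, and let $t_0>0$ be a Lebesgue point of $\bar y$. For $\beta\ge1/T$, take $m=1/(\kappa\beta T)$ up to time $t_0$ and $m=1/(\beta T)$ afterwards. With $\omega=w/m$, equation (10) reads
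$$\dot\sigma=\kappa\beta(\lambda\sigma-y)+\omega\quad(t\le t_0),\qquad \dot\sigma=\beta(\lambda\sigma-y)+\omega\quad(t>t_0).$$
Let $D=\pm\beta^2$ and $H=\gamma D/(\kappa r)$. On $[0,t_0]$, choose $\omega$ so that $(\bar\sigma,\bar y)$ solves this equation. Set $\omega=(H-\bar\sigma(t_0))/\varepsilon$ on $(t_0,t_0+\varepsilon]$ and $\omega=0$ afterwards. Extend the closed-loop trajectory to $[0,\infty)$.

After the pulse, every trajectory satisfies
$$\sigma^2+ry^2=r(y-\sigma)^2-\frac{d}{dt}\frac{r\sigma^2}{\beta}. \tag{19}$$
Finite cost implies $\liminf_{t\to\infty}|\sigma|=0$. So the cost after the pulse is at least $r\sigma(t_0+\varepsilon)^2/\beta$, with equality for $y=\sigma$.

*Step 2: the comparison cost.* Let $\nu=\kappa\beta(r+1)/(2r)$ and $\phi(t)=e^{\nu(t-t_0)}$. On $[0,t_0]$, put
$$\Delta=D(\phi-\phi(0)),\qquad \delta=-D\big(\phi/r+\lambda\phi(0)\big).$$
Then $\Delta(0)=0$ and $\dot\Delta=\kappa\beta(\lambda\Delta-\delta)$. So $(\sigma^*,y^*)=(\bar\sigma-\Delta,\bar y-\delta)$ solves the plant equation. Continue it with $y^*=0$ during the pulse and $y^*=\sigma^*$ afterwards. As $\varepsilon\to0$, its total cost tends to
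$$J^*=\int_0^{t_0}\big[(\bar\sigma-\Delta)^2+r(\bar y-\delta)^2\big]+\frac{r(H-\Delta(t_0))^2}{\beta}.$$
Since $\phi(0)$ is exponentially small in $\beta$, expanding the squares gives, as $\beta\to\infty$,
$$J^*=\frac{\gamma D^2}{\kappa^2r\beta}+2D\int_0^{t_0}\phi\,(\bar y-\bar\sigma)+O(1). \tag{20}$$
Here we used $(1+1/r)/(2\nu)=1/(\kappa\beta)$ and $H-D=D/(\kappa r)$.

*Step 3: the closed-loop cost.* For fixed $\beta$, inequality (6) bounds the closed-loop cost uniformly for small $\varepsilon$. By Cauchy–Schwarz, the integral of $\lambda\sigma-y$ over the pulse is then $O(\sqrt\varepsilon)$. Thus $\sigma(t_0+\varepsilon)\to H$, and (19) gives
$$\frac{\gamma^2D^2}{\kappa^2r\beta}=\frac{rH^2}{\beta}\le\gamma'J^*+A.$$
Insert (20) and use the Lebesgue point property:
$$\frac{\gamma(\gamma-\gamma')}{\kappa^2r}\,\beta^3\le2\gamma'\frac D\nu\big(\bar y(t_0)-\bar\sigma(t_0)+o(1)\big)+O(1). \tag{21}$$
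The quantity $|D|/\nu$ is a positive constant times $\beta$. Letting $\beta\to\infty$ shows that $\gamma'\ge\gamma$.

If $\gamma'=\gamma$, the left side of (21) vanishes. Either sign of $D$ is allowed, so $\bar y(t_0)=\bar\sigma(t_0)$. This holds for almost every $t_0$ and every $\bar\sigma$. ∎

**Remark 3:** The effort may instead be taken to be the whole input, $v=u$. Theorems 1 and 2 involve only $(\sigma,v)$ and are unchanged. Lemma 1 holds with $m$ in place of $m-1$ in its proof. The optimal law is then the plain PID controller with $(K_P,K_I,K_D)=(k_d,k_p,1)/T$.

### D. Memoryless plants and robot arms

**Corollary 1:** Let $\mathcal F$ be the class defined by Assumption 1, with $L_1\ge k_p$ and $L_2\ge k_d$.

1) If $\ell_0T<1$, then $\mathrm{PID}_T$ has ratio $1+2/(1-\ell_0T)$ on $\mathcal F$ for the cost $\max\{\|\sigma\|_\tau,T\|v\|_\tau\}$. No causal controller has a ratio below 3.

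2) On the subclass with $\sup f_u\le\kappa\inf f_u$, the PID controller given by (18) with $\ell=\sqrt\kappa\,\ell_0$ has quadratic ratio $1+\kappa+O(\sqrt\rho)$ as $\rho\to0$. No well-posed causal controller has a ratio below $1+\kappa$.

3) Let $\ell_0T<1$, and suppose a plant in $\mathcal F$ has a trajectory with $\limsup|\sigma^*|\le E$ and $\limsup|v^*|\le U$. Then, with $\ell=\ell_0$ in (12), $\mathrm{PID}_T$ gives
$$\limsup_{t\to\infty}|\tilde q(t)|\le\|h\|_{L^1}\Phi_T(E,U).$$

**Proof:** The upper bounds in 1) and 2) follow from Lemma 1 and Theorems 1 and 2.

The class $\mathcal F$ contains the plants (11) with $m\le1$, so the lower bounds of both theorems apply with $\ell=0$. This proves 2). For 1), a ratio $\gamma'$ gives the guarantee $G_1=\gamma'\max\{E,TU\}$, $G_2=G_1/T$. Evaluating (13) at $(1,1/T)$ yields, for some $T'>0$,
$$\gamma'\ge\max\{2+T'/T,\;1+2T/T'\}\ge3.$$

For 3), Theorem 1 shows that $S=\limsup|\Delta|$ is finite. By (9), $\limsup|\eta|\le\ell_0S$. Since $m\le1$, equation (14) gives $S\le\ell_0TS+E+TU$. Now apply (3). ∎

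With $E=0$, statement 3) gives an explicit $O(T)$ ultimate bound for nonlinear plants. We make no optimality claim for ultimate bounds.

Next consider the robot arm
$$M(q)\ddot q+N(q,\dot q)\dot q+g(q)=u+w(t),\qquad q,u\in\mathbb R^n. \tag{22}$$
We use (2) and (4) in each joint, with Euclidean norms in $J_\tau$. The Coriolis term is not globally Lipschitz, so a separate argument is needed.

**Assumption 2:** The matrix $M$ is symmetric, uniformly positive definite and bounded, with bounded first and second derivatives. The function $g$ and its derivative are bounded. The matrix $N$ is formed from the Christoffel symbols of $M$, so $\dot M-2N$ is skew-symmetric. The quantities $|w|$, $|\dot q_d|$, $|\ddot q_d|$, $|\tilde q(0)|$ and $|\dot{\tilde q}(0)|$ are at most $W$.

The conditions on $M,N,g$ are the standard properties of rigid arms with revolute joints [17].

**Theorem 3:** Under Assumption 2, there are $c,\bar T>0$, depending only on the arm and on $W,k_p,k_d$, such that the following hold for $T\le\bar T$ and $\rho=T^2$.

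1) $\mathrm{PID}_T$ has ratio $2+cT$ with $A=0$. No uniform bound is imposed on the comparison trajectories.

2) Let the arm start at rest at a constant reference $q_d$ with $|g(q_d)|<W$. Suppose a well-posed causal controller has ratio $\gamma'$ with $A=0$ over all $|w|\le W$. Then $\gamma'\ge2-cT$, even if the controller uses the exact model.

The proof is in the Appendix.

### E. The design procedure

In [1], $T$ must lie below a threshold whose existence follows from singular perturbation theory. For plants satisfying Assumption 1, the results above make the choice explicit.

Step 1. Select $k_p$ and $k_d$ from the desired nominal response.

Step 2. Compute $\ell$ from Lemma 1.

Step 3. For peak specifications, select $T$ with $\ell T\le2-\sqrt2$ from the bounds $(\Phi_T,\Phi_T/T)$. For a quadratic cost and known $\kappa$, compute $T$ from (18). Obtain the gains from (4).

## IV. NUMERICAL EXAMPLE

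Take $(k_p,k_d)=(1,2)$, as in the simulations of [1], and let $L_1=1$ and $L_2=2$. Then $h(t)=(1-t)e^{-t}$, $\|h\|_{L^1}=2/e$ and $\|\dot h\|_{L^1}=1+2e^{-2}$. Hence $\ell_0\approx10.55$.

Table I evaluates Corollary 1, with the upper bounds rounded up. The quadratic column uses $\kappa=1$ and $\rho=T^2/(1-2\ell_0T)$. The entries come from the formulas and hold for every plant and disturbance in the respective class.

**TABLE I.** Ratios on the memoryless class

| Controller | $(K_P,K_I,K_D)$ | Peak ratio | Quadratic ratio |
|---|---|---|---|
| $T=0.02$ | (101, 50, 52) | ≤ 3.54 | ≤ 2.74 |
| $T=0.01$ | (201, 100, 102) | ≤ 3.24 | ≤ 2.27 |
| $T=0.005$ | (401, 200, 202) | ≤ 3.12 | ≤ 2.12 |
| Any well-posed causal controller | n/a | ≥ 3 | ≥ 2 |

## V. CONCLUSIONS

On the classes $\mathcal P_\infty(\ell)$ and $\mathcal P_2(\ell,\kappa)$, competitive design over all deterministic causal controllers reduces to choosing the one parameter of the gain mapping. The mapping supplies every unimprovable homogeneous peak guarantee, and it supplies the unique optimal controller for quadratic cost. For memoryless plants and for robot arms with bounded data, its ratio is optimal up to $O(T)$. Exact optima for memoryless classes at finite $T$, peak guarantees for a bounded range of inertia, and costs that penalize position alone remain open.

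## APPENDIX

In this proof of Theorem 3, $c$ denotes varying constants with the dependence stated there. By (2) and (22),
$$M\dot\sigma=-v-w+R,\qquad R=(M-I)u_0+N\dot q+g. \tag{23}$$

**Proof of statement 1):** Let $v=\sigma/T$. While $|\sigma|\le1$, equation (3) bounds $\tilde q$ and $\dot{\tilde q}$, and hence $R$ and $\dot M$. Therefore
$$\frac{d}{dt}(\sigma^\top M\sigma)\le-\frac2T|\sigma|^2+c|\sigma|.$$
For small $T$, this gives $|\sigma|\le cT$ for all time. By (23), $|\dot q|$ and $|\ddot q|$ are then at most $c$.

For a comparison trajectory, put
$$\xi=q^*-q,\qquad \zeta=k_d\xi+k_p\int_0^t\xi,\qquad X=|\xi|+|\dot\xi|+|\zeta|.$$
Then $\Delta=\dot\xi+\zeta$, and (3) gives $\int_0^\tau X^2\le c\int_0^\tau|\Delta|^2$.

Let $M^*,N^*,g^*$ be evaluated along $q^*$. Subtracting the two copies of (22) gives
$$M^*\ddot\xi+N^*\dot\xi=-(v-v^*)-\dot\zeta-(M^*-M)\ddot q-(N^*-N)\dot q-(g^*-g).$$
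Each of the last four terms is bounded by $cX$. Also $|M^*\dot\zeta|\le cX$ and $|N^*\zeta|\le c(1+|\dot\xi|)|\zeta|$. By skew-symmetry, $V=\frac12\Delta^\top M^*\Delta$ satisfies
$$\dot V\le-\Delta^\top(v-v^*)+cX^2\qquad\text{whenever }|\zeta|\le1. \tag{24}$$

To handle the remaining times, let
$$B=\{t\in[0,\tau]:|\zeta(t)|\ge1\},\qquad \chi(t)=\min\{1,\operatorname{dist}(t,B)\},$$
with $\chi=1$ if $B$ is empty. Then $|\dot\chi|\le1$, and $\chi$ vanishes on $B$. Multiply (24) by $\chi$ and integrate by parts, using $V(0)=0$ and $0\le V\le c|\Delta|^2$. This gives
$$\int_0^\tau\chi\,\Delta^\top(v-v^*)\le c\int_0^\tau|\Delta|^2. \tag{25}$$

Choose a maximal set of points $t_j\in B$ with mutual distances at least 1. The intervals $(t_j-2,t_j+2)$ cover $\{\chi<1\}$. Extending $\zeta$ and $X$ by zero to negative times, we have
$$1\le|\zeta(t_j)|^2\le\int_{t_j-1}^{t_j}\big(|\zeta|^2+2|\zeta||\dot\zeta|\big)\le c\int_{t_j-1}^{t_j}X^2.$$
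These unit intervals do not overlap. So $\{\chi<1\}$ has measure at most $c\int_0^\tau|\Delta|^2$, and
$$\int_0^\tau(1-\chi)\,2|\sigma|^2\le cT^2\int_0^\tau|\Delta|^2. \tag{26}$$

Finally, $v=\sigma/T$ gives the identity
$$2|\sigma|^2=2(|\sigma^*|^2+T^2|v^*|^2)+4T\Delta^\top(v-v^*)-2|\sigma-\sigma^*-Tv^*|^2.$$
Multiply it by $\chi$, integrate, and use (25) and (26). Writing $J=2\int_0^\tau|\sigma|^2$ and $J^*$ for the two costs, we obtain
$$J\le2J^*+cT\int_0^\tau|\Delta|^2\le2J^*+cT(J+2J^*).$$
For small $T$, this proves the claim. ∎

**Proof of statement 2):** Let $\mathbf n$ be a unit eigenvector of $M(q_d)$ with eigenvalue $\mu$. For small $\varepsilon$, the disturbance $w=g(q_d)-\mu\varepsilon\,\mathbf n\,1_{[1,1+\varepsilon]}$ satisfies $|w|\le W$. Equation (23) becomes
$$M(q)\dot\sigma=-v+\mu\varepsilon\,\mathbf n\,1_{[1,1+\varepsilon]}+R_1,\qquad |R_1|\le c(|\tilde q|+|\dot{\tilde q}|+|\dot{\tilde q}|^2). \tag{27}$$
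By (3), the $L^2$ and $L^\infty$ norms of $\tilde q$ and $\dot{\tilde q}$ are at most $c$ times those of $\sigma$. We use the horizon $\tau=2$, and $O(\cdot)$ and $o(\cdot)$ refer to $\varepsilon\to0$ at fixed $T$. Put
$$\phi(t)=(1-|t-1|)e^{-|t-1|/(\mu T)},\qquad \Lambda=\int_1^2(\phi^2+\mu^2T^2\dot\phi^2)\le\mu T(1+\mu T)^2.$$

Take $\sigma^*=\varepsilon^2\psi\,\mathbf n$, where $\psi=-\phi/2$ on $[0,1]$, $\psi=\phi/2$ on $[1+\varepsilon,2]$, and $\psi$ is affine in between. Define $v^*$ by (27). During the pulse, $\dot\psi=1/\varepsilon+O(1)$, so $v^*=O(\varepsilon^2)$. Elsewhere, $v^*=-\mu\dot\sigma^*+R_1+O(\varepsilon^4)$. Hence
$$J^*\le\tfrac12(1+cT)\Lambda\varepsilon^4+o(\varepsilon^4). \tag{28}$$
In particular, the closed-loop cost $J$ is $O(\varepsilon^4)$.

Zero cost is possible on $[0,1]$, so the closed-loop trajectory vanishes there. Multiply (27) by $\phi\,\mathbf n^\top$ and integrate by parts over $[1,2]$. The boundary terms vanish. The terms containing $\dot M$, $M(q)-M(q_d)$ or $|\dot{\tilde q}|^2$ are $O(J)$. By Cauchy–Schwarz,
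$$\mu\varepsilon^2(1+o(1))=\int_1^2\mathbf n^\top(\phi v-\mu\dot\phi\,\sigma-\phi R_1)+O(J)\le\Big(\frac1T+c\Big)\sqrt{\Lambda J}+O(J).$$
Thus $J\ge(1-cT)\mu^2T^2\varepsilon^4/\Lambda+o(\varepsilon^4)$. Comparing with (28) and letting $\varepsilon\to0$ gives
$$\gamma'\ge2(1-cT)(\mu T/\Lambda)^2\ge2-cT.\qquad∎$$
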